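\documentclass[11pt,oneside]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumerate,float}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage{natbib}
\usepackage{appendix}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\x}{\bm{x}}
\newcommand{\xs}{\bm{x}^*}
\newcommand{\zero}{\bm{0}}
\newcommand{\hs}{\hat{s}}
\newcommand{\VI}{\textnormal{\texttt{Vehicle-Intervention}}}
\newcommand{\GB}{\textnormal{\texttt{Global-Backward}}}

\begin{document}

\title{A short proof for the one-station bike repositioning problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Capacitated vehicles call at a bike sharing station at fixed times, and each of them loads or unloads bikes so that as few rentals and returns as possible are lost. Angelelli, Mor and Speranza solved this problem with a linear time algorithm. We give a short, self-contained proof of their theorem. The algorithm is shown to return the same solution as a scalar recursion that runs the station backward in time, and a single induction shows that this solution minimizes the loss at every epoch simultaneously.
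\end{abstract}

\section{Introduction}

A station of a bike sharing system turns users away when it is empty and when it is full. Operators limit these losses by sending vehicles that bring or remove bikes. Even when the demand and the visiting times are known, the decisions of the vehicles depend on each other: a vehicle of limited capacity may need an earlier one to prepare the stock, and bikes delivered against a later shortage may fill the station in the meantime.

\citet{AMS} formalized this situation as the one-station bike repositioning problem. Their main result (Theorem~3 of their paper) states that, on a horizon of $m$ epochs, their algorithm \GB\ finds an optimal solution in $O(m)$ time, and that this solution leaves the same final stock as doing nothing. Their proof rests on fourteen propositions and an auxiliary theorem. These characterize the optimal decisions of one vehicle, describe how they vary with the initial stock, compare optimal solutions by exchange arguments, and relate the problem to a family of augmented problems.

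\paragraph{Contribution.}
We prove the same theorem, for the same algorithm, in two steps. First, a backward recursion defines a solution and a target stock for each epoch. We show by induction that the stock of this solution always lies between the target and the stock of any other solution (Proposition~\ref{p:between}). Optimality and the value of the final stock follow at once. Second, a loop invariant shows that \GB\ returns this solution (Proposition~\ref{p:same}). No subproblem has to be optimized, and no property of the set of optimal solutions is needed.

The first step alone proves that the problem is solvable in linear time. It also shows that one solution minimizes each of the two kinds of loss at each epoch. A separate count (Proposition~\ref{p:value}) verifies the objective value reported by the algorithm and shows that no optimal solution moves fewer bikes.

\paragraph{Literature Review.}
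The closest work is \citet{AMS}, and we know of no other proof of their theorem. The model and the algorithm are theirs. So are the ideas of measuring decisions against the trajectory without interventions and of passing to earlier vehicles what a vehicle cannot do. Our recursion applies this delegation one epoch at a time. Their Propositions~10 and~11, by which all optimal solutions have the same loss between consecutive visits and are optimal up to each visit, are precursors of the epoch by epoch optimality proved here.

A single station with random demand was studied by \citet{RK}, who proved that the expected dissatisfaction is convex in the initial stock. \citet{FHS} proved multimodularity in the numbers of bikes and empty docks by a coupling argument. The stock dynamics is a discrete two-sided Skorokhod reflection, whose comparison properties are given by \citet[Theorem~1.7]{KLRS}. Our induction is also a comparison of trajectories, in the ``greedy stays ahead'' pattern \citep[Section~4.1]{KT}. None of these results is used in the proofs.

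\bigskip
Section~\ref{s:def} recalls the problem. Section~\ref{s:horizon} solves it by the backward recursion, and Section~\ref{s:alg} derives the theorem on \GB.

\section{Notation and problem definition}\label{s:def}

The station has capacity $C$ and initial stock $s_0\in[0,C]$. At each \emph{epoch} $h\in T=\{1,\ldots,m\}$, users generate a known net inflow $d_h$. There are $w$ visits, at epochs $1=e_1<\dots<e_w\le m$, and vehicle $i$ arrives with capacity $Q_i$ and load $q_i\in[0,Q_i]$. The visits split $T$ into the intervals $I_i=\{e_i,\ldots,e_{i+1}-1\}$, where $e_{w+1}=m+1$.

We index the decisions by epoch. The \emph{intervention} $x_h$ is the net number of bikes delivered to the station at epoch $h$. A vector $\x=[x_1,\ldots,x_m]$ is \emph{feasible} if $x_h\in K_h$ for all $h$, where $K_{e_i}=[q_i-Q_i,q_i]$ and $K_h=\{0\}$ at epochs without a visit. In particular, the null vector $\zero$ is feasible.

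For a closed interval $A$, let $P_A(z)$ be the point of $A$ nearest to $z$, and let $P=P_{[0,C]}$. Starting from $s_0(\x)=s_0$, the \emph{virtual stock} and the \emph{stock} are
\begin{equation}\label{e:stock}
\hs_h(\x)=s_{h-1}(\x)+d_h+x_h,\qquad s_h(\x)=P(\hs_h(\x)),
\end{equation}
and the \emph{surplus loss} and the \emph{stockout loss} are
\begin{equation}\label{e:loss}
l^+_h(\x)=\max(0,\hs_h(\x)-C),\qquad l^-_h(\x)=\max(0,-\hs_h(\x)).
\end{equation}
Their sum is $l_h(\x)=|s_h(\x)-\hs_h(\x)|$. The problem is to minimize $L(\x)=\sum_{h\in T}l_h(\x)$ over the feasible integer vectors, the data being integer. The solution built below uses only sums, differences, minima and maxima of the data, and so it is integer. We prove that it is optimal among all feasible real vectors.

Quantities written without an argument, such as $\hs_h$, $s_h$ and $l_h$, refer to the null vector. Its \emph{signed loss} $\lambda_h=s_h-\hs_h=l^-_h-l^+_h$ satisfies
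\begin{equation}\label{e:sign}
\lambda_h>0\ \Rightarrow\ s_h=0,\qquad\qquad \lambda_h<0\ \Rightarrow\ s_h=C.
\end{equation}

We say that $z$ lies \emph{between} $a$ and $b$ if $\min(a,b)\le z\le\max(a,b)$. We use three facts, all immediate from $P_{[a,b]}(z)=\min(b,\max(a,z))$:
\begin{enumerate}[(P1)]
\item $P_A$ is nondecreasing, and hence preserves betweenness;
\item $P_A(z)$ lies between $z$ and any point of $A$;
\item $P_A(P_{A'}(z))=P_{A\cap A'}(z)$ whenever $A\cap A'\neq\emptyset$.
\end{enumerate}
The proofs of the statements that follow are collected in Appendix~\ref{a:proofs}, together with a table of notation.

\section{Time horizon optimization}\label{s:horizon}

In this section we define a vector of interventions and compare it with every feasible vector.

\subsection{Backward formulation}

Suppose that we would like the stock at epoch $h$ to be $s_h+u_h$, where $u_h$ is a \emph{correction} requested by the later epochs. The nearest stock that the station can hold is the \emph{target} $t_h$. To reach it, the virtual stock must change by some amount $r_h$. The vehicle present at epoch $h$, if any, provides as much of $r_h$ as it can, and the rest is requested from epoch $h-1$. Formally, set $u_m=0$ and, for $h=m,\ldots,1$,
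\begin{equation}\label{e:sweep}
t_h=P(s_h+u_h),\qquad r_h=t_h-\hs_h,\qquad x^*_h=P_{K_h}(r_h),\qquad u_{h-1}=r_h-x^*_h.
\end{equation}
The vector $\xs$ is feasible and is computed in $O(m)$ time. By construction,
\begin{equation}\label{e:reverse}
t_h=(s_{h-1}+u_{h-1})+d_h+x^*_h.
\end{equation}
Hence $t_{h-1}=P(t_h-d_h-x^*_h)$ for $h>1$: the targets are the stocks of the station run backward in time from $s_m$. They need not be reached, as the example in Table~\ref{t:example} shows.

\begin{table}[H]
\centering
\begin{tabular}{lrrrrrr}
\toprule
$h$ & 1 & 2 & 3 & 4 & 5 & 6\\
\midrule
$d_h$ & $2$ & $3$ & $-4$ & $-4$ & $1$ & $6$\\
$\hs_h$ & $4$ & $7$ & $1$ & $-3$ & $1$ & $7$\\
$u_h$ & $-2$ & $2$ & $2$ & $-1$ & $-2$ & $0$\\
$t_h$ & $2$ & $5$ & $3$ & $0$ & $0$ & $5$\\
$x^*_h$ & $-1$ & $0$ & $0$ & $1$ & $0$ & $0$\\
$\hs_h(\xs)$ & $3$ & $6$ & $1$ & $-2$ & $1$ & $7$\\
\bottomrule
\end{tabular}
\caption{Recursion \eqref{e:sweep} for $C=5$, $s_0=2$ and two visits, with $K_1=[-1,1]$ and $K_4=[-3,1]$. The loss drops from $7$ to $5$.}
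\label{t:example}
\end{table}

\subsection{Optimal interventions}

The key observation is that when $\xs$ misses a target, every feasible vector misses it on the same side and by at least as much. Since a virtual stock equal to the target causes no loss, every loss of $\xs$ is unavoidable.

\begin{proposition}[Comparison]\label{p:between}
For every feasible $\x$ and every $h\in T$,
\begin{enumerate}[(a)]
\item $\hs_h(\xs)$ lies between $\hs_h(\x)$ and $t_h$;
\item $s_h(\xs)$ lies between $s_h(\x)$ and $s_h+u_h$.
\end{enumerate}
Consequently, $l^+_h(\xs)\le l^+_h(\x)$ and $l^-_h(\xs)\le l^-_h(\x)$, so $\xs$ is optimal. Moreover, $s_m(\xs)=s_m(\zero)$.
\end{proposition}

Thus $\xs$ remains optimal if the losses are given nonnegative weights that depend on their kind and on the epoch.

\section{The algorithm}\label{s:alg}

In this section we recall the algorithm of \citet{AMS} and show that it returns $\xs$.

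\subsection{Sketch of the algorithm}

The algorithm treats the vehicles from the last to the first. For vehicle $i$, a forward scan of $I_i$ computes a desired intervention $X_i$. The vehicle performs the nearest feasible intervention $z_i$. The residual $\rho_i=X_i-z_i$ is handed to vehicle $i-1$ as the signed loss of a fictitious epoch appended to $I_{i-1}$.

\subsection{Algorithm definition}

Algorithms~\ref{alg:VI} and~\ref{alg:GB} are the original procedures in our notation. We have unrolled the recursion into a loop, moved the projection onto $K_{e_i}$ to the calling procedure, and omitted an output that is never used. The original pseudo-code specifies the fictitious epoch by its net flow. Its stock and losses are understood to be updated accordingly, as in the definition of the augmented problem in Section~4.2 of that paper.

\bigskip
\begin{algorithm}[H]
\caption{\VI$(\underline{e},\overline{e})$}\label{alg:VI}
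\DontPrintSemicolon
$X=l^-_{\underline{e}}-l^+_{\underline{e}}$;\quad $\Lambda=0$;\quad $\alpha=\beta=s_{\underline{e}}$\;
\For{$h=\underline{e}+1,\ldots,\overline{e}$}{
  $\delta^+=\min(l^+_h,\alpha)$;\quad $\delta^-=\min(l^-_h,C-\beta)$\;
  $X=X-\delta^++\delta^-$;\quad $\Lambda=\Lambda+(l^+_h-\delta^+)+(l^-_h-\delta^-)$\;
  $\alpha=\min(\alpha-\delta^+,s_h)$;\quad $\beta=\max(\beta+\delta^-,s_h)$\;
}
\Return{$(X,\Lambda)$}\;
\end{algorithm}

\bigskip
\begin{algorithm}[H]
\caption{\GB}\label{alg:GB}
\DontPrintSemicolon
compute $s_h$, $l^+_h$, $l^-_h$ for all $h\in T$;\quad $\rho_{w+1}=0$\;
\For{$i=w,\ldots,1$}{
  \If{$i<w$}{
    for the next call only, replace epoch $e_{i+1}$ by a fictitious epoch with signed loss $\rho_{i+1}$, whose stock is $0$, $C$ or $s_{e_{i+1}-1}$ according as $\rho_{i+1}$ is positive, negative or zero\;
  }
  $(X_i,\Lambda_i)=\VI(e_i,\min(e_{i+1},m))$\;
  $z_i=P_{K_{e_i}}(X_i)$;\quad $\rho_i=X_i-z_i$\;
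}
\Return{$[z_1,\ldots,z_w]$ \textnormal{and} $L^*=|\rho_1|+\sum_{i=1}^{w}\Lambda_i$}\;
\end{algorithm}

\subsection{Algorithm properties}

Between two visits, each step of \eqref{e:sweep} projects the correction onto an interval and translates it. A composition of such maps has the same form, and \VI\ builds it one factor at a time, storing it as $u\mapsto X+P_{[-\alpha,\,C-\beta]}(u)$. The fictitious epoch evaluates this map at the residual of the next vehicle.

\begin{proposition}[Returned interventions]\label{p:same}
Algorithm \GB\ returns $z_i=x^*_{e_i}$ for $i=1,\ldots,w$.
\end{proposition}

The next proposition is needed only for the reported value $L^*$. It says that a bike moved saves at most one request, and exactly one under $\xs$. In particular, no optimal vector moves fewer bikes than $\xs$.

\begin{proposition}[Returned value]\label{p:value}
Every feasible $\x$ satisfies $L(\x)\ge L(\zero)-\sum_{h}|x_h|$, and
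\[
L(\xs)=L(\zero)-\sum_{h}|x^*_h|=L^*.
\]
\end{proposition}

\begin{theorem}[\citealp{AMS}]\label{t:main}
Algorithm \GB\ takes $O(m)$ time. The interventions it returns minimize the total loss, the minimum equals $L^*$, and the resulting stock at epoch $m$ is $s_m(\zero)$.
\end{theorem}

\section{Conclusions}

The one-station bike repositioning problem is solved by running the station forward without interventions and then backward from its final stock. The resulting solution is the one returned by \GB, and its optimality follows from one comparison of trajectories.

The comparison uses only that each intervention ranges over its own interval containing zero. If the same vehicle visits several stations, its load depends on its earlier decisions and these ranges become coupled. The argument given here does not cover that case.

\appendix\appendixpage

\section{Proofs}\label{a:proofs}

\subsection{Time horizon optimization}

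\begin{proof}[Proof of Proposition~\ref{p:between}]
Statement (b) holds for $h=0$, because $s_0(\xs)=s_0(\x)$. We assume (b) at epoch $h-1$ for all feasible vectors, and prove (a) and (b) at epoch $h$.

If $\hs_h(\xs)=t_h$, then (a) is trivial. Suppose that $\hs_h(\xs)<t_h$. By \eqref{e:stock} and \eqref{e:reverse}, this means that $s_{h-1}(\xs)<s_{h-1}+u_{h-1}$, so the inductive hypothesis gives
\[
s_{h-1}(\x)\le s_{h-1}(\xs)<s_{h-1}+u_{h-1}\qquad\text{for every feasible }\x.
\]
Taking $\x=\zero$, we get $u_{h-1}>0$, that is, $P_{K_h}(r_h)<r_h$. Hence $x^*_h=\max K_h$. Every feasible $\x$ therefore satisfies both $s_{h-1}(\x)\le s_{h-1}(\xs)$ and $x_h\le x^*_h$, and so $\hs_h(\x)\le\hs_h(\xs)<t_h$. If $\hs_h(\xs)>t_h$, the same argument applies with the inequalities reversed and $x^*_h=\min K_h$. This proves (a).

Apply $P$ to (a). By (P1) and $P(t_h)=t_h$, the stock $s_h(\xs)$ lies between $s_h(\x)$ and $t_h$. By (P2), $t_h$ lies between $s_h(\x)$ and $s_h+u_h$. This proves (b) and completes the induction.

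Each loss in \eqref{e:loss} is a nonnegative monotone function of the virtual stock that vanishes at $t_h\in[0,C]$. Hence (a) gives $l^\pm_h(\xs)\le l^\pm_h(\x)$. Finally, since $u_m=0$, statement (b) with $h=m$ and $\x=\zero$ gives $s_m(\xs)=s_m$.
\end{proof}

\subsection{The algorithm}

\begin{proof}[Proof of Proposition~\ref{p:same}]
Let $N_h=[-s_h,C-s_h]$. Then $t_h=s_h+P_{N_h}(u_h)$, and so
\begin{equation}\label{e:r}
r_h=\lambda_h+P_{N_h}(u_h).
\end{equation}
During a call of \VI, write $B=[-\alpha,C-\beta]$. The updates keep $\alpha$ and $\beta$ in $[0,C]$, so $0\in B$. An iteration on an epoch with signed loss $\lambda$ adds $\delta^--\delta^+=P_B(\lambda)$ to $X$, and then updates $B$.

Consider the call for vehicle $i$, and let $I_i=\{e,\ldots,f\}$. We claim that, once epoch $h\in I_i$ has been processed,
\begin{equation}\label{e:invariant}
r_e=X+P_B(u_h).
\end{equation}
For $h=e$ this is \eqref{e:r}, since initially $X=\lambda_e$ and $B=N_e$. For $e<h\le f$, let $B$ and $B'$ be the intervals before and after the iteration, and put $p=P_B(\lambda_h)$ and $n=P_{N_h}(u_h)$. There is no visit at epoch $h$, so $u_{h-1}=r_h=\lambda_h+n$. Thus \eqref{e:invariant} is preserved provided that
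\[
P_B(\lambda_h+n)=p+P_{B'}(u_h).
\]
Write $B=[a,b]$. By \eqref{e:sign} and the updates of $\alpha$ and $\beta$, we have the following cases.
\begin{itemize}
\item If $\lambda_h=0$, then $p=0$ and $B'=B\cap N_h$, and the identity is (P3).
\item If $\lambda_h>0$, then $N_h=[0,C]$, $p=\min(b,\lambda_h)$ and $B'=[0,b-p]\subseteq N_h$. Using $n\ge0$ and then (P3),
\[
P_B(\lambda_h+n)=\min(b,\lambda_h+n)=p+\min(b-p,n)=p+P_{B'}(u_h).
\]
\item If $\lambda_h<0$, then $N_h=[-C,0]$, $p=\max(a,\lambda_h)$ and $B'=[a-p,0]\subseteq N_h$. The same chain holds with $\max$ and $a$ in place of $\min$ and $b$.
\end{itemize}
This proves \eqref{e:invariant}.

We conclude by downward induction on $i$, with the hypothesis $\rho_{i+1}=u_f$. For $i=w$ both sides are zero. After epoch $f$, the call adds $P_B(\rho_{i+1})$ to $X$ and stops: for $i<w$ this is the iteration on the fictitious epoch, and for $i=w$ nothing is added and $P_B(0)=0$. By \eqref{e:invariant} with $h=f$, the call returns $X_i=r_e$. Hence $z_i=x^*_e$ and $\rho_i=u_{e-1}$, which is the hypothesis for $i-1$.
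\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:value}]
Let $\x$ be feasible and put $\Delta_h=|s_h(\x)-s_h|$. By (P2), $s_h$ lies between $\hs_h$ and $s_h(\x)$. Therefore
\begin{align*}
l_h+\Delta_h=|s_h(\x)-\hs_h|
&=\bigl|(s_{h-1}(\x)-s_{h-1})+x_h+(s_h(\x)-\hs_h(\x))\bigr|\\
&\le\Delta_{h-1}+|x_h|+l_h(\x).
\end{align*}
Summing over $h$, with $\Delta_0=0$, gives $L(\zero)+\Delta_m\le\sum_h|x_h|+L(\x)$, and hence the first claim.

For $\x=\xs$, the three terms inside the absolute value have a common sign. Indeed, if $r_h\ge0$, then $x^*_h\ge0$ and $u_{h-1}\ge0$, because $0\in K_h$. Comparison with $\zero$ in Proposition~\ref{p:between} then gives $s_{h-1}(\xs)\ge s_{h-1}$ and $\hs_h(\xs)\le t_h\le C$, and the latter implies $s_h(\xs)\ge\hs_h(\xs)$. The case $r_h\le0$ is symmetric. So equality holds at each epoch, and $\Delta_m=0$ yields $L(\xs)=L(\zero)-\sum_h|x^*_h|$.

It remains to compute $L^*$. In a call of \VI, a positive contribution to $X$, including the initial value, can occur only at an epoch with stock $0$. From then on $\alpha=0$, so no negative contribution follows. Likewise, after a negative contribution $\beta=C$, and no positive one follows. Thus $|X|$ is the sum of the moduli of the contributions, and each epoch adds its whole loss to $\Lambda+|X|$:
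\[
\Lambda_i+|X_i|=\sum_{h\in I_i}l_h+|\rho_{i+1}|.
\]
By (P2), $|X_i|=|z_i|+|\rho_i|$. Summing over $i$ gives $L^*+\sum_i|z_i|=L(\zero)$, and $\sum_i|z_i|=\sum_h|x^*_h|$ by Proposition~\ref{p:same}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By Proposition~\ref{p:same}, the algorithm returns the interventions of $\xs$. By Proposition~\ref{p:between}, they are optimal and induce the final stock $s_m(\zero)$. By Proposition~\ref{p:value}, their loss is $L^*$. The initialization takes $O(m)$ time. The calls of \VI\ process $m+w-1<2m$ epochs in total, and each epoch and each vehicle require $O(1)$ operations.
\end{proof}

\subsection{Table of notation}

\begin{table}[H]
\centering\small
\begin{tabular}{ll}
\toprule
\textbf{Notation} & \textbf{Meaning}\\
\midrule
$C$, $d_h$, $K_h$ & Station capacity, net inflow, range of feasible interventions\\
$e_i$, $I_i$ & Epoch of visit $i$, interval that starts with it\\
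$P_A$, $P$ & Projections onto $A$ and onto $[0,C]$\\
$\hs_h(\x)$, $s_h(\x)$, $l_h(\x)$ & Virtual stock, stock and loss under $\x$\\
$\hs_h$, $s_h$, $l_h$, $\lambda_h$ & The same under $\zero$, and the signed loss\\
$u_h$, $t_h$, $r_h$, $x^*_h$ & Correction, target, required change and intervention in \eqref{e:sweep}\\
$X_i$, $z_i$, $\rho_i$ & Desired intervention, actual intervention and residual of vehicle $i$\\
$\Lambda_i$, $L^*$ & Loss reported by call $i$, value reported by the algorithm\\
\bottomrule
\end{tabular}
\caption{Main symbols.}
\end{table}

\end{document}
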